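# A Short Convergence Proof for a Corrected Projected Stochastic Hybrid Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Cai and Zhuo state that their projected stochastic hybrid learning algorithm (ProSHLA) converges almost surely to an optimal solution of a two-stage stochastic program. The statement is false as printed: we give a deterministic counterexample in two variables. Their proof uses an optimality inequality that projection steps can destroy. We restore it by changing one step of the algorithm, and give a short proof that the whole sequence of iterates then converges almost surely to an optimal solution. We assume a bounded polyhedral feasible set, a convex piecewise linear approximation, bounded stochastic subgradients and Robbins–Monro step sizes, and we fix three conventions for breakpoints and ties. No curvature condition on the approximation is needed. Under the same assumptions, the unmodified algorithm converges on almost every run on which the optimality inequality eventually holds.

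**Keywords:** stochastic programming, piecewise linear approximation, stochastic subgradient, almost sure convergence, counterexample

## 1. Introduction

A carrier that positions containers before demand is known must weigh today's cost against an expected future cost, which it can usually only sample. ProSHLA [1, 2] replaces that expectation by a convex piecewise linear *model* and tilts the model with sampled subgradients. It switches to projected subgradient steps when the model cannot distinguish a proposed decision from the current one.

### 1.1 Motivation

Theorem 1 of [1] asserts that this procedure converges almost surely. Its argument uses three lemmas, a curvature assumption, a supermartingale and several subsequences. Our aim is a simpler proof.

The theorem cannot be proved exactly as printed, because it is false, even with the usual step size conditions added (Section 3). Inequality (8) of [1] presumes that each pass begins at a minimizer of the current model, and this can fail after projection steps. We therefore prove the full conclusion for a corrected algorithm, and for the printed algorithm on the runs where that presumption is valid.

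### 1.2 Literature review

The problem is

$$\min_{x\in X} f(x),\qquad f(x)=E_\omega[Q(x,\omega)],\qquad X=\{x\in\mathbb R^n: Ax=b,\ x\ge 0\}. \tag{1}$$

Here $Q(x,\omega)$ is the first-stage cost plus the optimal value of the second-stage linear program. Let $X^*$ be the set of optimal solutions, and put $F=f-\min_X f$.

Three groups of earlier results bear on the proof. The first concerns stochastic subgradient methods [3, 4], from which we take the squared-distance inequality for a projection step. The device of summing the noise once and then arguing on a fixed sample path is classical in stochastic approximation; see Kushner and Clark [5].

The second group uses a strongly convex model. The linear update below and the model gap $T$ come from the SHAPE algorithm of Cheung and Powell [6], and both are used in [1]. Related quantities appear in the stochastic auxiliary problem principle [7] and, as the Fenchel coupling, in mirror descent [8]. Piecewise linear models are not strongly convex, so those theorems do not apply.

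The third and closest group consists of the chapter [1] and the article [2] that introduced ProSHLA. We know of no other convergence argument for this algorithm. We have not examined the full text of [2], and our criticisms refer only to [1].

### 1.3 Contributions

1. Under (A.1)–(A.5) and conventions (C.1)–(C.3) below, we prove that ProSHLA with one corrected step converges almost surely to a point of $X^*$. The proof needs two short lemmas. It does not use the curvature assumption (A.6) of [1] or any convergence theorem for an optimization method.

2. Under the same hypotheses, the uncorrected algorithm converges almost surely on the event that inequality (8) of [1] fails only finitely often.

3. We show that the uncorrected algorithm can fail to converge, whatever conventions are adopted for the breakpoints and ties of the model.

Section 2 describes the algorithm and proves convergence. Section 3 gives the counterexample, and Section 4 concludes.

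## 2. Description and convergence analysis of the corrected ProSHLA

### 2.1 Description of the algorithm

The initial model is $h=\widehat Q^0$, and every later model has the form $h(x)+\ell^Tx$. Iteration $k$ uses a step size $\alpha_k$ and a subgradient $g^k\in\partial Q(x^k,\omega^{k+1})$. The sample $\omega^{k+1}$ is distributed as $\omega$ and is independent of the history $\mathcal H_k$. All choices are measurable functions of the information available when they are made. We write $P_X$ for the Euclidean projection onto $X$.

The iterations are grouped into *passes*. In a pass that starts at $w$, a point is *acceptable* if it equals $w$ or if the slope of $h$ there differs from the slope at $w$. The algorithm of [1] is the following.

> **Step 1.** Set $k=0$ and $\widehat Q=h$, and choose $x^0\in\arg\min_X h$.
>
> **Step 2.** Start a pass at $w=x^k$. Choose $q^k\in\partial\widehat Q(w)$ and compute
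> $$\widetilde Q(x)=\widehat Q(x)+\alpha_k(g^k-q^k)^Tx,\qquad z\in\arg\min_X\widetilde Q. \tag{2}$$
>
> **Step 3.** If $z$ is acceptable, set $x^{k+1}=z$ and $\widehat Q\leftarrow\widetilde Q$, increase $k$ by one, and go to Step 2.
>
> **Step 4.** Otherwise set $x^{k+1}=P_X(x^k-\alpha_kg^k)$ and increase $k$ by one. Repeat this until $x^k$ is acceptable.
>
> **Step 5.** Set $\widehat Q\leftarrow\widetilde Q$ and go to Step 2.

We omit the stopping rule, since the theorem concerns the infinite sequence. We also advance the counter in Step 4. Figure 1 of [1] leaves this out, but without it the loop would keep recomputing the same point.

The description is ambiguous at breakpoints and ties. We resolve it as follows.

**(C.1)** The slopes at $x$ and $w$ differ if and only if $\partial h(x)\cap\partial h(w)=\emptyset$.

**(C.2)** If $w$ minimizes $\widehat Q$ on $X$, then $q^k$ is a subgradient that certifies this:

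$$(q^k)^T(x-w)\ge0\qquad\text{for all }x\in X. \tag{3}$$

**(C.3)** The point $z$ is a vertex solution, as returned by the simplex method. That is, it belongs to the finite set $V$ of $x$-components of the vertices of $\{(x,t):x\in X,\ t\ge h(x)\}$.

The subgradient in (C.2) exists by the first-order optimality condition. Inequality (3) is inequality (8) of [1], where it is used in every pass. To make it true in every pass, we replace Step 5.

> **Step 5′.** Discard $\widetilde Q$. If $x^k\ne w$, choose $p\in\partial\widehat Q(x^k)$ and replace $\widehat Q(x)$ by $\widehat Q(x)-p^Tx$. Go to Step 2.

Every pass now starts at a minimizer of $\widehat Q$. The change solves no additional optimization problem, and a separable piecewise linear model remains one.

### 2.2 Convergence analysis

We make the following assumptions.

**(A.1)** The polyhedron $X$ is nonempty and bounded.

**(A.2)** The function $f$ is finite, convex and continuous on $X$.

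**(A.3)** There is a constant $c>0$ with $\|g^k\|\le c$ and $\|q^k\|\le c$.

**(A.4)** The function $h$ is the maximum of finitely many affine functions, called its *pieces*.

**(A.5)** Each $\alpha_k\in(0,1)$ is $\mathcal H_k$-measurable, $\sum_kE[\alpha_k^2]<\infty$, and $\sum_k\alpha_k=\infty$ almost surely.

These are (A.1)–(A.5) of [1] for the feasible set of problem (1), with the step size condition corrected. As printed, that condition reads $\sum_k E[\alpha_k^2]\le\infty$ and omits divergence.

**Theorem 1.** *Under (A.1)–(A.5) and (C.1)–(C.3), the iterates of ProSHLA with Step 5′ converge almost surely to a point of $X^*$.*

We use one result from probability.

**Martingale Convergence Theorem** [9]. *A martingale that is bounded in $L^2$ converges almost surely.*

The first lemma shows that, once the steps are small, only projections can move the iterate. The second removes the randomness.

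**Lemma 1.** *There is a constant $d>0$ such that, in any pass with $2c\alpha_k<d$ in which (3) holds, $h$ has a common subgradient at $w$ and $z$.*

**Proof.** For $x\in X$, let $L(x)$ be the set of $\ell$ for which $x$ minimizes $h+\ell^T(\cdot)$ on $X$. The optimality condition gives $L(x)=-\partial h(x)-N_X(x)$, where $N_X$ is the normal cone. Sums of polyhedra are polyhedra [10, Section 19], so $L(x)$ is a polyhedron. It depends only on the pieces and constraints active at $x$, so there are finitely many such sets. Disjoint polyhedra are a positive distance apart, because their difference is closed and misses the origin. Hence, for some $d>0$, any two of these sets at distance less than $d$ intersect.

By (2) and (3), the distance between $L(w)$ and $L(z)$ is at most $\alpha_k\|g^k-q^k\|<d$. Thus $w$ and $z$ minimize the same function $h+\ell^T(\cdot)$, and $h$ is affine on the segment $[w,z]$. A piece active at the midpoint is then active at both ends, and its gradient is a common subgradient. □

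Define

$$D_j(y)=\alpha_j(g^j)^T(y-x^j)+\tfrac12c^2\alpha_j^2 .$$

**Lemma 2.** *Almost surely there are numbers $\varepsilon_k\to0$ such that, for all $l\ge k$ and all $y\in X^*$,*

$$\sum_{j=k}^{l-1}D_j(y)\le\varepsilon_k-\sum_{j=k}^{l-1}\alpha_jF(x^j). \tag{4}$$

**Proof.** Let $e^j=g^j-E[g^j\mid\mathcal H_j]$. For $y\in X^*$, conditioning the subgradient inequality for $Q(\cdot,\omega^{j+1})$ on $\mathcal H_j$ gives $(g^j-e^j)^T(y-x^j)\le-F(x^j)$. Almost surely this holds on a countable dense subset of $X^*$, and hence on all of $X^*$. Therefore

$$D_j(y)+\alpha_jF(x^j)\le(\alpha_je^j)^Ty-\alpha_j(e^j)^Tx^j+\tfrac12c^2\alpha_j^2 .$$

The partial sums of $\sum\alpha_je^j$ and $\sum\alpha_j(e^j)^Tx^j$ are martingales, bounded in $L^2$ by (A.1), (A.3) and (A.5). These two series and $\sum\alpha_j^2$ therefore converge almost surely. Since $X^*$ is bounded, the Cauchy criterion gives (4). □

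**Proof of Theorem 1.** Fix a sample path on which (4) holds, $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Call an iteration a *stay* if Step 3 accepts $z=w$. By (C.3), stays occur only at points of $V$. By Lemma 1, every sufficiently late iteration is a stay or a projection step. We consider only these late iterations.

For $y\in X^*$, write $r_j=\frac12\|x^j-y\|^2$ and $D_j=D_j(y)$. Since $P_X$ is nonexpansive, a projection step satisfies

$$\|x^{j+1}-x^j\|\le c\alpha_j,\qquad r_{j+1}\le r_j+D_j. \tag{5}$$

If iterations $k,\dots,l-1$ are all projection steps, (4) and (5) give

$$r_l+\sum_{j=k}^{l-1}\alpha_jF(x^j)\le r_k+\varepsilon_k. \tag{6}$$

**Scenario 1: there are finitely many stays.**

By (6), $\sum\alpha_jF(x^j)<\infty$, so $\liminf F(x^j)=0$. By compactness and continuity, a subsequence converges to some $y\in X^*$. For this $y$, (6) gives $\sup_{l\ge k}r_l\le r_k+\varepsilon_k$. The right side tends to zero along the subsequence, so $x^j\to y$.

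**Scenario 2: there are infinitely many stays.**

Let $R\subseteq V$ be the set of points at which infinitely many stays occur. As $V$ is finite, $R$ is nonempty and all late stays occur in $R$. Choose $v\in R$ and $y\in X^*$ to minimize $\|v-y\|$.

*The iterates converge to $v$.* Call $x^k,\dots,x^l$ an *excursion* if iteration $k-1$ is a stay at $v$ and iteration $l\ge k$ is the next stay. A late excursion has $x^k=v$ and $x^l\in R$, so $r_l\ge r_k$. Hence (6) gives

$$\max_{k\le j\le l}r_j\le r_k+\varepsilon_k,\qquad \sum_{j=k}^{l-1}\alpha_jF(x^j)\le\varepsilon_k. \tag{7}$$

Let $B=\{x\in X:\|x-v\|\le\rho\}$, where $\rho>0$ is arbitrarily small and $B\cap V=\{v\}$. We claim that all late excursions lie in $B$.

If $v\in X^*$, then $y=v$ and $r_k=0$, and the first inequality in (7) proves the claim. Otherwise, take $\rho$ so small that $F\ge\eta>0$ on $B$. If $x^m$ were the first point of an excursion outside $B$, then (5) and (7) would give

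$$\rho<\|x^m-v\|\le c\sum_{j=k}^{m-1}\alpha_j\le c\,\varepsilon_k/\eta,$$

which is false for large $k$. This proves the claim.

An excursion in $B$ ends with a stay at $v$, so another excursion follows it immediately. The iterates therefore remain in $B$ from some time on, and $x^j\to v$.

*The point $v$ is optimal.* A piece active at a point close enough to $v$ is also active at $v$. By (C.1), a late pass that starts at $v$ can thus end only at $v$. So from some iteration $k$ on, all passes start and end at $v$.

Let $\widehat Q^j$ be the stored model $\widehat Q$ at the beginning of iteration $j\ge k$, and put $T_j=\widehat Q^j(y)-\widehat Q^j(v)$. By (3), $T_j\ge0$. A projection step leaves $T_j$ unchanged, by Step 5′. A stay leaves $r_j$ unchanged and, by (3), satisfies

$$T_{j+1}-T_j=\alpha_j(g^j-q^j)^T(y-v)\le D_j. \tag{8}$$

In both cases $r_{j+1}+T_{j+1}\le r_j+T_j+D_j$. Summing and applying (4), we obtain

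$$\sum_{j\ge k}\alpha_jF(x^j)\le r_k+T_k+\varepsilon_k<\infty .$$

Since $F(x^j)\to F(v)$ and $\sum\alpha_j=\infty$, it follows that $F(v)=0$. □

The same argument covers the printed algorithm when the inequality presumed in [1] does hold.

**Corollary 1.** *Under (A.1)–(A.5) and (C.1)–(C.3), the iterates of ProSHLA with the original Step 5 converge to a point of $X^*$ almost surely on the event that (3) holds in all but finitely many passes.*

**Proof.** Apart from ensuring (3), Step 5′ was used only in the final estimate involving $T_j$. So it suffices to treat Scenario 2, knowing that $x^j\to v$ and that all late passes start at $v$. Suppose that $F(v)>0$.

Let $S$ be the set of iterations at which a pass starts. Since $\{j\in S\}\in\mathcal H_j$, the proof of Lemma 2 applies with $\alpha_j\mathbf 1_{\{j\in S\}}$ in place of $\alpha_j$. Thus an inequality of the form (4) also holds almost surely for sums restricted to $S$.

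As in (8), a late pass starting at iteration $j$ increases $T$ by at most $D_j$, and $T\ge0$ at the start of each late pass. Hence $\sum_{j\in S}\alpha_jF(x^j)<\infty$. It follows that $\sum_{j\in S}\alpha_j<\infty$, and so $\sum_{j\in S}|D_j|<\infty$. All stays belong to $S$, so (5) gives

$$r_{j+1}\le r_j+D_j+|D_j|\mathbf 1_{\{j\in S\}}$$

for all late $j$. Now (4) yields $\sum_j\alpha_jF(x^j)<\infty$, contradicting $F(v)>0$. □

## 3. A counterexample for the uncorrected ProSHLA

Assumption (A.6) of [1] asks for constants $\beta>0$ and $\delta$ such that, whenever $x,x'\in X$ and $\|x-x'\|>\delta$, subgradients of the model at $x$ and $x'$ differ in norm by at least $\beta\|x-x'\|$.

**Proposition 1.** *There is a deterministic instance satisfying (A.1)–(A.6) on which the iterates of ProSHLA with the original Step 5 do not converge to the unique optimal solution. In this instance the model is differentiable at every iterate, and every model has a unique minimizer, so conventions for breakpoints and ties play no role.*

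**Proof.** Write $x=(u,t)$. Take $X=[-1,1]\times[0,1]$, $\theta=1/\sqrt2$, $\alpha_k=1/(k+2)$, and

$$Q(x,\omega)=\max\{-t,\ 7|u|+5t-6\},\qquad h(x)=\theta u+t+\max\{0,t-\theta\}.$$

As a maximum of three affine functions, $Q$ is the value of a linear program. Its unique minimizer on $X$ is $(0,1)$. Let $g^k$ be the gradient of an active affine function, so that $g^k\in\{(0,-1),(7,5),(-7,5)\}$. At the two *bottom corners* $(\pm1,0)$, its second component is $5$.

Points of $X$ more than $\delta=\sqrt{4+\theta^2}$ apart lie strictly on opposite sides of the line $t=\theta$. Their slopes differ by $(0,1)$, so (A.6) holds with $\beta=1/\sqrt5$.

Every model has the form $\lambda u+\mu t+\max\{0,t-\theta\}$. A pass starting at a point with $t\ne\theta$ makes the update

$$\lambda'=(1-\alpha_k)\lambda+\alpha_kg^k_1,\qquad \mu'=(1-\alpha_k)\mu+\alpha_k\big(g_2^k-\mathbf 1_{\{t>\theta\}}\big).$$

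Thus $\lambda$ and $\mu$ stay bounded, which gives (A.3). Also $\lambda$ stays irrational, and hence nonzero. As long as $\mu>0$, the unique minimizer of the model is a bottom corner. Projection steps preserve rational coordinates, so the iterates then remain rational and never lie on the line $t=\theta$.

Suppose a pass starts at iteration $k$ at a bottom corner, with $\mu>0$. This is the case for $k=0$. Then $\mu'>5\alpha_k$, so $z$ is a bottom corner and has the same slope as $w$. There are three possibilities:

- The pass ends at $w$.
- The pass never ends, and all later iterates lie below the line.
- The pass ends at the first iterate $x^l$ above the line.

In the third case, the next pass produces

$$\mu''\ge(1-\alpha_l)\,5\alpha_k-2\alpha_l\ge\tfrac52\alpha_k-2\alpha_k>0 .$$

Its point $z$ is therefore a bottom corner. The slope there differs from the slope at $x^l$, so $z$ is accepted at once. In the first and third cases we are again at a bottom corner with $\mu>0$.

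By induction, no two consecutive iterates lie above the line. Hence $\|x^k-(0,1)\|>1-\theta$ for infinitely many $k$. □

A shift and slack variables put this instance in the standard form (1). The proof is unaffected, since it needs only that $P_X$ maps rational points to rational points of $X$.

**Remark.** Even with Step 5′, one cannot omit (C.1), (C.2) or the divergence of $\sum\alpha_k$. Take $X=[-1,1]$ and $h(x)=\max\{|x|,3|x|-2\}$, so that $x^0=0$ and $V=\{-1,0,1\}$.

- If slopes are compared through right derivatives, every $z$ is accepted. The iterates remain in $V$ and miss the minimizer of $Q=|x-\frac12|$.
- If $Q=x$ and $q^k$ is the right derivative, then $g^k=q^k=1$. The model never changes, and $x^k=0$ for all $k$.
- If $Q=x$, (C.2) holds and $\sum\alpha_k<1$, the total tilt stays below $1$. Again $x^k=0$ for all $k$.

## 4. Conclusion

Theorem 1 of [1] is false as printed, because the model can undo the progress of the projection steps. With Step 5′, its conclusion holds under (A.1)–(A.5) and (C.1)–(C.3), without a curvature assumption. Polyhedrality forces every late iteration either to be a projection step or to stay at one of finitely many points. A single bound on the accumulated noise then gives both convergence and optimality of the limit. We make no claim about the projection-free variant SHLA of [1].
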